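# On the Decidability of Recognizing Bounded Regions Computable by Two-Layered Perceptrons with Finitely Many Weight Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a fixed finite set of rational vectors spanning $\mathbb{R}^d$, $d\ge 2$. Let $\mathcal{LP}_2(W)$ be the class of regions classified exactly by a two-layered perceptron whose hidden weight vectors lie in $\pm W$, the number of hidden units, the thresholds and the output weights being free. We prove that membership of bounded rational polyhedral regions in $\mathcal{LP}_2(W)$ is decidable if and only if $W$ is totally unimodular, up to a change of coordinates and a rescaling of its vectors. The problem is polynomial if $W$ has only $d$ directions. For every other unimodular $W$ it is *PSPACE*-Hard and solvable in exponential time. In particular, no algorithm decides whether a union of disjoint convex polygons in the plane can be computed with hidden weights in $\{-1,0,1\}$, and no computable function bounds the number of hidden units required.

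# 1 Introduction

Two hidden layers of threshold units are enough to compute any finite union of polyhedra. The main question about exact classification is therefore when a single hidden layer is enough. The class $\mathcal{LP}_2$ of regions for which it is has mostly been studied through necessary or sufficient geometric conditions [GC90, ZAW92, Gib96, BKPM97, SGM98]; see [KCB21] for the related representation of piecewise constant functions.

Mayoraz [May98] made the question algorithmic, motivated by learning procedures that grow a hidden layer and need to know whether they can succeed. He showed that recognizing $\mathcal{LP}_2$ is *NP*-Hard when the dimension is part of the input. He also showed that in fixed dimension the problem is polynomial if the hidden units must be the halfspaces defining the region. This isolates the real difficulty, which is that a network may need many halfspaces that do not appear in the description of the region.

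We study this difficulty when the hidden weight vectors come from a finite set $W$, as they do whenever weights are stored with a fixed precision. The thresholds and the number of units remain free. For every rational $W$ spanning $\mathbb{R}^d$, we determine whether the recognition of bounded regions is decidable. The answer depends only on $\nu(W)$, the largest number of directions that $W$ induces on a plane cut out by hyperplanes normal to vectors of $W$.

| $\nu(W)$ | Structure of $W$ | Recognition of bounded regions |
|---|---|---|
| $2$ | $d$ directions | polynomial |
| $3$ | unimodular, more than $d$ directions | *PSPACE*-Hard, in exponential time |
| $\ge 4$ | not unimodular | undecidable |

The last line already applies to networks with two inputs and weights in $\{-1,0,1\}$. In the plane it holds in a strong form. For any fixed $k$, no algorithm distinguishes the regions computed exactly with these weights from those that cannot be computed, even up to a null set, with integer hidden weights in $[-k,k]$. A constructive learning procedure using these weights thus has no complete criterion for giving up. Nor can any effectively checkable list of obstructions characterize the class.

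Networks with finitely many weight directions have been studied in approximation theory, as sums of ridge functions [Ism20]. Sets defined by the sign of such a sum appear in tomography as additive sets [FLRS90]. These works concern density, representation and uniqueness, rather than decidability. We use three earlier ideas:

- the encoding of Post's problem by a squared difference of radix expansions, from the theory of probabilistic automata [Paz71, BC03];
- the cancellation of a direction by a translated copy of opposite sign [Lor49];
- hull operators relative to a family of sets [May98].

Section 2 states the problem and defines $\nu(W)$. Section 3 introduces systems of inequalities between functions of one variable, and a way of drawing them in the plane. Section 4 derives the lower bounds. Section 5 gives the algorithm and completes the classification, and Section 6 lists what remains open.

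# 2 Formalization of the recognition problem

## 2.1 From perceptrons to sums of step functions

We view weight vectors as linear forms. Throughout, $d\geq 2$ and $W$ is a finite set of non-zero rational linear forms on $\mathbb{R}^d$, of rank $d$. A *$W$-halfspace* is a set $\{w\ge\theta\}$ or $\{w\le\theta\}$ with $w\in W$ and $\theta\in\mathbb{R}$. Proportional forms give the same halfspaces, so we identify them, and $|W|$ counts directions.

**Definition 2.1** A region $V\subset\mathbb{R}^d$ is in $\mathcal{LP}_2(W)$ if there are $W$-halfspaces $H_1,\dots,H_m$ and reals $t_0,\dots,t_m$ such that
$$V=\Big\{\boldsymbol x \;\Big|\; t_0+\sum_{i=1}^m t_i\,\mathbf 1_{H_i}(\boldsymbol x)\ge 0\Big\}.$$

Such a region is a Boolean combination of $W$-halfspaces, so we present the input in that form, following [May98]. The set $W$ is fixed, and numbers are written in binary.

> $\mathcal{LP}_2(W)$-RECOGNITION: Given finitely many $W$-halfspaces with rational thresholds, and a DNF over them describing a bounded region $V$, is $V$ in $\mathcal{LP}_2(W)$?

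A *step function* is a function on $\mathbb{R}$ that is locally constant outside a finite set of *breakpoints*, where its values are arbitrary. Let $\mathcal S(W)$ be the space of functions
$$F(\boldsymbol x)=\sum_{w\in W}f_w(w(\boldsymbol x)),\qquad f_w \text{ step functions}. \tag{1}$$
This is the span of the constants and of the characteristic functions of $W$-halfspaces.

A pair of sets $(A,B)$ is *$W$-separable* if some $F\in\mathcal S(W)$ is positive on $A$ and negative on $B$. It is *weakly $W$-separable* if this holds outside a Lebesgue null set. Since $F$ takes finitely many values, $V\in\mathcal{LP}_2(W)$ if and only if $(V,\mathbb{R}^d\setminus V)$ is $W$-separable.

**Remark 2.1** Let $A$ and $B$ be compact. To prove separability, it suffices to find a separating sum (1) in which each $f_w$ is continuous on $w(A\cup B)$. Indeed, the sum is then bounded away from zero on $A\cup B$, and each $f_w$ is a uniform limit of step functions on $w(A\cup B)$.

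**Definition 2.2** For a set $\Theta$ of forms, let
$$\mathrm{hull}_\Theta(S)=\{\boldsymbol x\mid w(\boldsymbol x)\in w(S)\ \text{ for all } w\in\Theta\}.$$
The set $S$ is *$\Theta$-saturated* if $\mathrm{hull}_\Theta(S)=S$.

Saturation turns a separation problem, which leaves most points unconstrained, into a recognition problem.

**Lemma 1** Let $\Theta\subseteq W$, and let $A,B$ be disjoint sets whose union $S$ is a $\Theta$-saturated finite union of polytopes. Then $A\in\mathcal{LP}_2(W)$ if and only if $(A,B)$ is $W$-separable.

**Proof**: Necessity is clear. Conversely, let $F$ separate $(A,B)$, and let $G(\boldsymbol x)$ be the number of $w\in\Theta$ with $w(\boldsymbol x)\notin w(S)$. Each $w(S)$ is a finite union of intervals, so $G\in\mathcal S(W)$. We have $G=0$ on $S$, and $G\ge1$ elsewhere by saturation. For $K>\max F$, the function $F-KG$ is positive on $A$ and negative everywhere else. △

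## 2.2 Planar sections and unimodularity

**Definition 2.3** A *$W$-plane* is a two-dimensional subspace $E$ that is an intersection of kernels of forms of $W$; for $d=2$ it is the whole plane. Let $W|_E$ be the set of non-zero restrictions to $E$ of forms of $W$, up to proportionality. Put $\nu(W)=\max_E\big|\,W|_E\,\big|$.

Since $W$ has rank $d$, we have $\nu(W)\ge2$.

**Lemma 2** If $E$ is a $W$-plane and $V\subset E$, then $V\in\mathcal{LP}_2(W)$ if and only if $V\in\mathcal{LP}_2(W|_E)$.

**Proof**: Restriction to $E$ maps $\mathcal S(W)$ onto $\mathcal S(W|_E)$, which gives one direction. For the other, extend a separating function from $E$ to some $F\in\mathcal S(W)$. Then subtract $K\sum\mathbf 1_{\{w\ne0\}}$, where the sum is over the forms of $W$ vanishing on $E$, and $K>\max F$. △

Call $W$ *unimodular* if, after a rational change of coordinates and a rational rescaling of each form, it contains the $d$ coordinate forms and its matrix is totally unimodular, i.e. has all its minors in $\{-1,0,1\}$.

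**Lemma 3** $\nu(W)=2$ if and only if $|W|=d$, and $\nu(W)\le3$ if and only if $W$ is unimodular.

**Proof**: Take $d$ independent forms of $W$ as coordinates. If there is no other form, then $\nu(W)=2$. Any other form has two non-zero coefficients, and yields a third direction on the corresponding coordinate plane.

The second statement is classical matroid theory [Oxl11]. Every minor of rank 2 of the matroid of $W$ is obtained by contracting $d-2$ independent forms, which means restricting to a $W$-plane, and then deleting elements. So $\nu(W)\le3$ says that the four-point line $U_{2,4}$ is not a minor.

By Tutte's theorems [Tut58], a matroid has no $U_{2,4}$ minor if and only if it is binary, and a matroid representable over $\mathbb{Q}$ is binary if and only if it has a totally unimodular representation. By pivoting, this representation may be assumed to contain an identity matrix of order $d$. Finally, two rational representations of a binary matroid differ only by a linear isomorphism and a rescaling of the vectors [BL76]. △

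## 2.3 Some examples

For coefficients in $\{-1,0,1\}$, a coordinate plane carries $x_1$, $x_2$ and $x_1\pm x_2$. Hence $\nu\ge4$ for all $d\ge2$.

For coefficients in $\{-1,1\}$, all three cases occur. We have $\nu=2$ for $d=2$ and $\nu=3$ for $d=3$. For $d\ge4$, the $W$-plane $\{(s,-s,t,-t,0,\dots,0)\}$ carries $s$, $t$ and $s\pm t$, so $\nu\geq4$.

The forms $x_i$ and $x_i-x_j$ have a totally unimodular matrix, so they give $\nu=3$ in every dimension. Thus the number of directions alone does not determine decidability.

# 3 Systems of functional inequalities

## 3.1 An undecidable family

An instance of the *infinite Post correspondence problem*, $\omega$PCP, is a list of pairs $(p_a,q_a)$, $a=1,\dots,n$, of non-empty words over $\{1,2\}$. We may assume $n\ge2$. A *match* is a sequence $\omega\in\{1,\dots,n\}^{\mathbb N}$ with
$$p_{\omega_1}p_{\omega_2}\cdots=q_{\omega_1}q_{\omega_2}\cdots.$$
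The existence of a match is undecidable [Ruo85]; see also [Fin15].

Fix a rational $\rho\in(0,1)$. A *zoom* is a map $\psi(\tau)=\rho^k\tau+b$ from $[0,1]$ into itself, with $k\ge0$ an integer and $b$ rational.

**Definition 3.1** A *system* has finitely many unknown scalars, finitely many unknown functions on $[0,1]$, and finitely many inequalities $\sum_jc_jt_j(\tau)>0$. The $c_j$ are non-zero rationals. Each *term* $t_j$ is an unknown scalar or an unknown function composed with a zoom.

In a *strong solution*, the functions are continuous and piecewise linear, and the inequalities hold for all $\tau\in[0,1]$. In a *weak solution*, they are step functions, and the inequalities hold for all but finitely many $\tau$.

**Lemma 4** From an instance of $\omega$PCP one can compute a system that has a strong solution if there is no match, and no weak solution if there is a match.

**Proof**: Let $P(\omega)=0.p_{\omega_1}p_{\omega_2}\cdots$ and $Q(\omega)=0.q_{\omega_1}q_{\omega_2}\cdots$, read in base ten. Then $\omega$ is a match if and only if $P(\omega)=Q(\omega)$. Put
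$$Z=(P,\,Q,\,P^2,\,PQ,\,Q^2),\qquad e(z)=z_3-2z_4+z_5 .$$
Thus $e(Z)=(P-Q)^2$, and $|e(z)|\le4\|z\|$ for the maximum norm.

We have $P(a\omega)=\alpha+\beta P(\omega)$, with rationals $0<\alpha<\frac14$ and $0<\beta\le\frac1{10}$ depending on $a$, and similarly for $Q$. Expanding the products gives rational matrices $M_a$ and vectors $c_a$ with
$$Z(a\omega)=M_aZ(\omega)+c_a,\qquad \|M_a\|\le\tfrac1{10}.$$

Choose $k$ with $n\rho^k<1$, and let $\phi_a(\tau)=\rho^k\tau+\frac{a-1}{n-1}(1-\rho^k)$. These zooms have disjoint images, and $\phi_1(0)=0$, $\phi_n(1)=1$. The system has five unknown functions $z=(z_1,\dots,z_5)$, two scalars $\gamma,\varepsilon$, and the inequalities
$$\|z(\phi_a(\tau))-M_az(\tau)-\gamma c_a\|<\varepsilon\quad(a=1,\dots,n),\qquad e(z(\tau))>5\varepsilon. \tag{2}$$
Each bound on a norm stands for ten linear inequalities.

*Suppose there is no match.* By compactness, $\mu=\min_\omega(P(\omega)-Q(\omega))^2$ is positive. The map
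$$\omega\mapsto\tau_\omega=\lim_m\phi_{\omega_1}\circ\dots\circ\phi_{\omega_m}(0)$$
is a homeomorphism onto a Cantor set containing $0$ and $1$, and $\phi_a(\tau_\omega)=\tau_{a\omega}$. Put $z^*(\tau_\omega)=Z(\omega)$, and interpolate linearly on the gaps. Then $z^*$ is continuous and $e(z^*)\ge\mu$. Since $\phi_a$ maps gaps onto gaps, $z^*\circ\phi_a=M_az^*+c_a$ on all of $[0,1]$.

Take $\gamma=1$ and $\varepsilon=\mu/10$. Any continuous piecewise linear $z$ within $\varepsilon/2$ of $z^*$ satisfies (2).

*Suppose there is a match $\omega$ and a weak solution.* By (2), $\varepsilon>0$. Excluding countably many points, choose $\tau$ such that (2) holds at $\tau$ and at all its images under compositions of the $\phi_a$. The quantity $\Delta(\tau',\omega')=\|z(\tau')-\gamma Z(\omega')\|$ is bounded by some $D$. At each of the points $\tau'$ just described,
$$\Delta(\phi_a(\tau'),a\omega')\le\varepsilon+\tfrac1{10}\Delta(\tau',\omega').$$
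For $\tau_m=\phi_{\omega_1}\circ\dots\circ\phi_{\omega_m}(\tau)$, this gives $\Delta(\tau_m,\omega)\le\frac{10}9\varepsilon+10^{-m}D$. Since $e(Z(\omega))=0$,
$$5\varepsilon<e(z(\tau_m))\le\tfrac{40}9\varepsilon+4\cdot10^{-m}D,$$
which is false for large $m$. △

## 3.2 Elementary systems

In the plane, an unknown will be represented by the difference between two translates of one function. The lengths of these translations must add up along with the unknowns, which leads to the following normal form.

**Definition 3.2** An *elementary system* has finitely many unknown functions $u$ on $[0,1]$, each with a positive integer *length* $\lambda(u)$. It has finitely many inequalities, each involving distinct unknowns, of the following types. The symbol $\gtrless$ stands for either $>$ or $<$.

- **(Sum)** $u(\tau)+u'(\tau)\gtrless u''(\tau)$, where $\lambda(u)+\lambda(u')=\lambda(u'')$.
- **(Zoom)** $u(\psi(\tau))\gtrless u'(\tau)$, where $\lambda(u)=\lambda(u')$ and $\psi$ is a zoom of slope $1$ or $\rho$.
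- **(Gap)** $u(\tau)>u'(\tau')$, where $\lambda(u)=\lambda(u')$ and $\tau,\tau'$ vary independently.

Here a *strong solution* consists of continuous non-decreasing functions satisfying the inequalities everywhere. A *weak solution* consists of step functions satisfying them whenever $\tau$ and $\tau'$ avoid some finite set.

**Lemma 5** From a system $\Sigma$ one can compute an elementary system $\Sigma'$ with two properties. If $\Sigma$ has a strong solution, so has $\Sigma'$. If $\Sigma'$ has a weak solution, so has $\Sigma$.

**Proof**: Clear the denominators, and replace every unknown, scalar or function, by the difference of two new ones. After repeating terms and moving the negative ones to the right, each inequality reads
$$t_1+\dots+t_m>t'_1+\dots+t'_m, \tag{3}$$
with equally many terms on both sides. A continuous piecewise linear function is a difference of two non-decreasing ones. So a strong solution of $\Sigma$ gives a continuous non-decreasing solution of the inequalities (3).

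Now regard each scalar as an unknown function, and give length 1 to all unknowns. For each $t_j$ in (3), introduce an unknown $u_j$ of length 1, forced to lie below $t_j$ as follows.

- If $t_j$ was a scalar $c$, impose the (Gap) inequality $c(\tau)>u_j(\tau')$.
- If $t_j=z(\tau)$, impose $z(\tau)>u_j(\tau)$.
- If $t_j=z(\psi(\tau))$ with $\psi$ of slope $\rho^k$, $k\ge1$, then $\psi=\chi^k$, where $\chi$ is the zoom of slope $\rho$ with the same fixed point. Impose $y_{i-1}(\chi(\tau))>y_i(\tau)$ for $i=1,\dots,k$. Here $y_0=z$, $y_k=u_j$, and the other $y_i$ are new unknowns of length 1.

Put $s_1=u_1$. For $j=2,\dots,m$, introduce $s_j$ of length $j$ with $s_{j-1}+u_j>s_j$. Treat the right side of (3) in the same way with all inequalities reversed, ending with an unknown $s'_m$. Finally, impose $s_m(\tau)>s'_m(\tau)$.

Given a weak solution of $\Sigma'$, give each scalar $c$ the value $c(\tau_0)$, with $\tau_0$ outside the exceptional set. Chaining the inequalities yields (3) for all but finitely many $\tau$.

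Given a continuous non-decreasing solution of (3), take the scalars as constant functions. Define each auxiliary unknown in turn as the expression that bounds it, minus $\delta$ on the left side and plus $\delta$ on the right side. These functions are continuous and non-decreasing. By compactness, $s_m>s'_m$ holds for small $\delta>0$. △

## 3.3 From inequalities to geometry

The following layout serves for both lower bounds, so we allow any rational $\rho\in(0,1]$. The plane has coordinates $x,y$, and $\ell=y-\rho x$.

Suppose we are given unknowns with positive integer lengths, and inequalities between them, called *rows*. A row either compares two distinct unknowns of equal length, or compares $u+u'$ with $u''$, where these three are distinct and $\lambda(u)+\lambda(u')=\lambda(u'')$. Each unknown of a row is on its *greater* or its *smaller* side. The arguments of the unknowns play no role yet.

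Choose an integer $T$ with $\rho T>2$ and, if $\rho<1$, with $(1-\rho)T>2$. Let $L=1+T\max_u\lambda(u)$, and let $M>2L/\rho$ be an integer. Number the unknowns $1,\dots,m$ and the rows $1,2,\dots$, and put
$$X_u=uM,\qquad Y_r=r(m+1)M .$$
The *box* $(u,r)$ is $(X_u,Y_r)+[0,L]^2$. Boxes with different $u$ have disjoint images under $x$, and boxes with different $r$ have disjoint images under $y$. Any two boxes have disjoint images under $\ell$, and also under $y-x$. Indeed, these images are translates of one interval of length at most $2L$, by amounts differing by at least $\rho M$.

Let $u$ occur in row $r$. If $u$ is the second summand of a sum, let $j(u,r)$ be the length of the first summand; otherwise let $j(u,r)=0$. The *gadget* $(u,r)$ consists of two unit squares in the box $(u,r)$:

- the *tail* $(X_u,\;Y_r+j(u,r)\rho T)+[0,1]^2$;
- the *head*, which is the tail translated by $\lambda(u)\,(T,\rho T)$.

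This translation preserves $\ell$. Both squares carry local coordinates $(\xi,\eta)\in[0,1]^2$.

Each square will contain one closed convex *tile*, specified later. If $u$ is on the greater side of $r$, the head tile belongs to $A$ and the tail tile to $B$. If $u$ is on the smaller side, these roles are exchanged. This defines a pair $(A,B)$.

For a function $F=f(x)-g(y)+h(\ell)$, and with $j=j(u,r)$, define
$$\begin{aligned}
\hat u(\xi)&=f(X_u+\lambda(u)T+\xi)-f(X_u+\xi),\\
v_{u,r}(\eta)&=g\big(Y_r+(j+\lambda(u))\rho T+\eta\big)-g\big(Y_r+j\rho T+\eta\big).
\end{aligned}$$

**Lemma 6**

(a) In the gadget $(u,r)$,
$$F_{\rm head}(\xi,\eta)-F_{\rm tail}(\xi,\eta)=\hat u(\xi)-v_{u,r}(\eta). \tag{4}$$
Moreover, according to whether row $r$ has two or three unknowns,
$$v_{u,r}=v_{u',r}\qquad\text{or}\qquad v_{u,r}+v_{u',r}=v_{u'',r}. \tag{5}$$

(b) Any functions $\hat u$ and $v_{u,r}$ on $[0,1]$ satisfying (5) arise from some $f,g$ such that $f(x)-g(y)=0$ on every tail with $j(u,r)=0$. If the given functions are continuous (resp. step functions), so are $f$ and $g$ on the projections of the squares. The function $h$ can be prescribed separately in each gadget, as a function of $\eta-\rho\xi$ common to its two squares.

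(c) Every point of $\mathrm{hull}_{\{x,y,\ell\}}(A\cup B)$ lies in a square of a gadget.

**Proof**: In (4) the term $h$ cancels, and (5) follows by telescoping.

For (b), set $f=0$ on $X_u+[0,1]$ and $g=0$ on $Y_r+[0,1]$. The definitions of $\hat u$ and $v_{u,r}$ then determine $f$ and $g$ on the remaining intervals, consistently because of (5). All these intervals are disjoint, as are the images under $\ell$ of different gadgets.

For (c), the values of $x$ and $y$ place the point in a square $(X_u+iT,\;Y_r+j\rho T)+[0,1]^2$ of some box $(u,r)$, with $i\in\{0,\lambda(u)\}$ and $j$ an integer. Its value of $\ell$ can only be shared with a tile of the same box, so this box contains a gadget. Up to a common constant, the image under $\ell$ of that square is $(j-i)\rho T+[-\rho,1]$, while that of the gadget is $j(u,r)\rho T+[-\rho,1]$. Since $\rho T>2$, we get $j=j(u,r)+i$. So the square is the tail or the head. △

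# 4 Intractability results

## 4.1 Four directions or more

In this subsection $0<\rho<1$, $U=\{x,y,\ell\}$ and $\Theta=U\cup\{y-x\}$. The three forms of $U$ carry the computation. The fourth form is used only to cut out the tiles.

**Proposition 7** From an elementary system one can compute a pair $(A,B)$ made of finitely many pairwise disjoint closed convex polygons, with non-empty interiors, rational vertices and sides on level lines of $\Theta$, such that:

(i) $A\cup B$ is $\Theta$-saturated;

(ii) if $(A,B)$ is weakly $U$-separable, the system has a weak solution;

(iii) if the system has a strong solution, $(A,B)$ is $U$-separable.

**Proof**: Use the layout of Section 3.3, with the following subsets of the unit square as tiles.

- In a (Sum) row, the tiles of $A$ are $\{\eta\ge\xi\}$ and those of $B$ are $\{\eta\le\xi\}$.
- In a (Zoom) row $u(\psi(\tau))\gtrless u'(\tau)$, put $\psi_u=\mathrm{id}$ and $\psi_{u'}=\psi$. For $s\in\{u,u'\}$, both tiles of the gadget of $s$ are $\{\eta\le\psi_s(\xi)\}$ if $s$ is on the greater side, and $\{\eta\ge\psi_s(\xi)\}$ otherwise.
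- In a (Gap) row, the tiles are the whole squares.

(i) By Lemma 6(c), a point of the hull lies in one of the squares. The tile of that square is cut out by at most one inequality, which bears on $\eta-\xi$ or on $\eta-\rho\xi$. In the first case the point satisfies it, because all the squares have disjoint images under $y-x$; here we use $(1-\rho)T>2$. In the second case it also does, because both tiles of the gadget satisfy the same inequality, and different gadgets have disjoint images under $\ell$.

(ii) Let $F=f(x)-g(y)+h(\ell)$ separate weakly. It is locally constant outside finitely many level lines of $U$. Each tile is the closure of its interior, so $F$ has the required sign at every point of a tile outside these lines. We show that the $\hat u$ form a weak solution.

In a (Sum) row, all the tiles contain the diagonal $\eta=\xi$, which meets these lines in finitely many points. By (4), for all but finitely many $\tau$, we have $\hat s(\tau)>v_{s,r}(\tau)$ for each unknown $s$ on the greater side, and the reverse on the smaller side. Together with (5), this gives the row.

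In a (Zoom) or (Gap) row, the two gadgets have the same function $v$ by (5). By (4), $\hat s(\xi)-v(\eta)$ is positive almost everywhere on the tile if $s$ is on the greater side, and negative almost everywhere otherwise. It therefore has that sign at each point of the tile where neither $\xi$ nor $\eta$ is a breakpoint.

For (Zoom), apply this at $(\psi(\tau),\psi(\tau))$ for $u$ and at $(\tau,\psi(\tau))$ for $u'$. For (Gap), apply it at $(\tau,\eta_0)$ and $(\tau',\eta_0)$, where $\eta_0$ is not a breakpoint. In both cases, eliminating $v$ gives the row.

(iii) Apply Lemma 6(b), with $\hat u=u$ given by the strong solution. We choose the $v_{u,r}$ and $h$ row by row. Let $\delta>0$ be small. In $\mp$, the upper sign is used for a row with $>$.

In a (Gap) row, let $v$ be a constant strictly between $\max u'$ and $\min u$. In a (Zoom) row, let $v=u\mp\delta$. For a (Zoom) row with $>$, monotonicity gives
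$$u(\xi)>v(\eta)\ \text{ if }\eta\le\xi,\qquad v(\eta)\ge u(\psi(\xi))-\delta>u'(\xi)\ \text{ if }\eta\ge\psi(\xi),$$
and the other case is symmetric. So in all these gadgets, $f-g$ vanishes on the tail and has the required strict sign on the compact head tile. Taking for $h$ a small constant of the opposite sign makes both tiles correct.

In a (Sum) row, let $v_{u,r}=u\mp\delta$, $v_{u',r}=u'\mp\delta$, and let $v_{u'',r}$ be their sum. By (4), in each of the three gadgets, the value of $f-g$ at $(\tau,\tau)$ is larger on the tile of $A$ than on the tile of $B$. As $\eta-\rho\xi$ is injective on the diagonal, we can choose a continuous $h$ equal there to minus the mean of these two values. Then $F$ has the required sign on the six diagonals.

Now add $K(1-\rho)\eta$ to $g$ on the three intervals of this row, and add $K(\eta-\rho\xi)$ to $h$ in its three gadgets. This adds $K\rho(\eta-\xi)$ to $F$ on the six squares, and changes nothing on the other squares. By continuity, $F$ already had the required sign near the diagonals. For large $K$, it has that sign on the whole of the six triangles. Remark 2.1 completes the proof. △

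It remains to prevent the fourth form, and any further ones, from helping the network.

**Lemma 8** Let $A,B$ be disjoint finite unions of rational polygons, with $S=A\cup B$ being $\Theta$-saturated. Let $w_0\notin U$ be a rational form. One can compute a rational $\boldsymbol t\in\ker w_0$ such that $S\cap(S+\boldsymbol t)=\emptyset$ and the pair
$$A'=A\cup(B+\boldsymbol t),\qquad B'=B\cup(A+\boldsymbol t)$$
has the following properties:

(i) $A'\cup B'$ is $\Theta$-saturated;

(ii) for any finite set of forms $U'$, if $(A',B')$ is weakly $(U'\cup\{w_0\})$-separable, then $(A,B)$ is weakly $U'$-separable;

(iii) if $(A,B)$ is $U$-separable, so is $(A',B')$.

**Proof**: Compute a disc $D$ containing every point $\boldsymbol z$ such that $w(\boldsymbol z)\in w(S)$ for two different $w\in\Theta$. In particular $S\subset D$. Take $\boldsymbol t$ so long that $w(D)\cap w(D+\boldsymbol t)=\emptyset$ for all $w\in\Theta\setminus\{w_0\}$.

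(i) Let $\boldsymbol z$ be in the hull of $S\cup(S+\boldsymbol t)$. For each $w\in\Theta$, the value $w(\boldsymbol z)$ lies in $w(S)$ or in $w(S+\boldsymbol t)$. Two forms make the same choice, say $S$ by symmetry, so $\boldsymbol z\in D$. By the choice of $\boldsymbol t$, and since $w_0(S+\boldsymbol t)=w_0(S)$, we get $w(\boldsymbol z)\in w(S)$ for all $w\in\Theta$. Hence $\boldsymbol z\in S$.

(ii) If $F$ weakly separates $(A',B')$, then $F(\boldsymbol z)-F(\boldsymbol z+\boldsymbol t)$ weakly separates $(A,B)$. The term in $w_0$ cancels in this difference.

(iii) Let $F\in\mathcal S(U)$ separate $(A,B)$. For each $w\in U$, the intervals $w(D)$ and $w(D+\boldsymbol t)$ are disjoint. So some function of $\mathcal S(U)$ equals $F$ on $D$ and $-F(\cdot-\boldsymbol t)$ on $D+\boldsymbol t$. △

**Theorem 9** Let $W\subseteq W'$ be finite sets of rational directions in the plane, with $|W|=4$. From an instance of $\omega$PCP one can compute a finite union $V$ of pairwise disjoint closed convex polygons, with non-empty interiors, rational vertices and sides on level lines of $W$, such that:

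- if there is no match, $V\in\mathcal{LP}_2(W)$;
- if there is a match, no region of $\mathcal{LP}_2(W')$ coincides with $V$ almost everywhere.

In particular, $\mathcal{LP}_2(W')$-Recognition is undecidable.

**Proof**: The kernels of the forms of $W$ are four lines through the origin. Take two consecutive ones as axes. The other two then have slopes of the same sign, and we rescale $y$ so that the steeper has slope 1. Now $W=\Theta$ for some rational $\rho\in(0,1)$.

Lemmas 4 and 5 and Proposition 7 give a pair with a $\Theta$-saturated union. It is $U$-separable if there is no match, and not weakly $U$-separable otherwise. Apply Lemma 8 once for each form of $W'\setminus U$, and call the final pair $(A,B)$. Its union is $\Theta$-saturated. It is $U$-separable if there is no match, and not weakly $W'$-separable otherwise.

Take $V=A$. The first assertion follows from Lemma 1. The second holds because a network computing $V$ almost everywhere would weakly separate $(A,B)$. △

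**Corollary 10** Let $W$ be the set of planar forms with coefficients in $\{-1,0,1\}$. Consider finite unions $V$ of disjoint closed convex rational polygons with horizontal, vertical and diagonal sides.

(a) No computable function of the description length of $V$ bounds the number of hidden units, with weights in $W$, needed by the regions $V\in\mathcal{LP}_2(W)$.

(b) The regions $V\notin\mathcal{LP}_2(W)$ are not recursively enumerable. So there is no sound and complete system of finite, algorithmically checkable certificates of non-membership.

(c) It is undecidable whether $V$ can be computed with hidden units parallel to its own sides.

(d) Fix $k\ge1$. Among the regions that can be computed with some integer hidden weights, no algorithm distinguishes those for which weights in $\{-1,0,1\}$ suffice from those that need a weight larger than $k$ in absolute value.

**Proof**: For given $V$ and $m$, the existence of a network with $m$ hidden units is a first-order sentence over the reals, hence decidable by Tarski's theorem. A computable bound on $m$ would thus contradict Theorem 9, which gives (a). The same observation shows that membership is recursively enumerable, which gives (b).

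For (c), take $W'=W$. The regions of Theorem 9 have sides in all four directions, since their systems contain (Sum) rows and (Zoom) rows of slope $\rho$.

For (d), let $W'$ consist of the forms with integer coefficients in $[-k,k]$. We must check that $V=A$ can always be computed with some integer weights. The disjoint compact sets $A$ and $B$ are separated by a polynomial, say of degree $n$. It is a sum of polynomials in any $n+1$ pairwise non-proportional integer forms. Add $W$ to these forms, and apply Remark 2.1 and Lemma 1. △

Statement (c) contrasts with Proposition 16 of [May98]. If the hidden units must be supported by the sides of $V$, the planar problem is polynomial. Allowing translates of these same units makes it undecidable.

## 4.2 Three directions

A *bounded one-counter automaton* has finitely many states, a bound $b$, and transitions $(p,I,\beta,q)$. Here $\beta$ is an integer, $I$ is a non-empty closed interval with integer ends, and $I$ and $I+\beta$ lie in $[0,b]$. A configuration is a state together with an integer in $[0,b]$. The transition leads from $(p,\tau)$ to $(q,\tau+\beta)$ when $\tau\in I$. With numbers in binary, deciding whether $(p_1,b_1)$ is reachable from $(p_0,0)$ is *PSPACE*-Complete [FJ15].

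**Theorem 11** If $W$ consists of three rational directions in the plane, $\mathcal{LP}_2(W)$-Recognition is *PSPACE*-Hard. The hard instances are finite unions of segments and points.

**Proof**: We may assume $W=\{x,y,y-x\}$. Given an automaton, let $N$ be its number of configurations plus one. Take unknown functions $u_p$, one per state, and $u_*$, all on $[0,N]$, and a scalar $\varepsilon$. Consider the following inequalities, where $\tau$ is real:
$$\begin{aligned}
&u_p(\tau)+\varepsilon>u_q(\tau+\beta)&&\text{for each transition }(p,I,\beta,q)\text{ and }\tau\in I,\\
&u_*(\tau)-\varepsilon>u_*(\tau+1)&&\text{for }0\le\tau\le N-1,\\
&u_{p_1}(b_1)+\varepsilon>u_*(0),\\
&u_*(N)+\varepsilon>u_{p_0}(0),\\
&u_*(0)+\varepsilon>u_*(0).
\end{aligned}\tag{6}$$

If the target is reachable, it is reached in $k\le N-2$ steps. Sum the inequalities along such a run and back through $u_*$. This gives $(k+2-N)\varepsilon>0$, while the last inequality gives $\varepsilon>0$. So (6) has no solution.

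If the target is unreachable, take $\varepsilon=1$ and $u_*(\tau)=2(N-\lfloor\tau\rfloor)$. Let $u_p(\tau)$ be $0$ at reachable configurations and $2N$ elsewhere. These step functions satisfy (6) with slack at least 1.

Write $\varepsilon=c_+-c_-$, and rescale $[0,N]$ to $[0,1]$. Each inequality becomes $u(\tau)+c_\pm>u'(\tau+\beta)+c_\mp$ on a closed interval, possibly a point. Insert a new unknown $s(\tau)$ of length 2 between its two sides, and give length 1 to all other unknowns. We obtain rows
$$u(\tau+\beta)+c\gtrless s(\tau),\qquad\tau\in I, \tag{7}$$
where the scalar $c\in\{c_+,c_-\}$ is regarded as the value at 0 of an unknown function. If the target is reachable, these rows have no solution. Otherwise they have a solution by step functions with slack at least $\frac12$.

Use the layout of Section 3.3 with $\rho=1$. In the row (7), both tiles of the gadgets of $u$, $c$ and $s$ are respectively
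$$\{(\eta+\beta,\eta)\mid\eta\in I\},\qquad\{(0,\eta)\mid\eta\in I\},\qquad\{(\eta,\eta)\mid\eta\in I\}.$$

The set $A\cup B$ is $W$-saturated. By Lemma 6(c), a point of the hull lies in a square, and its value of $y$ forces $\eta\in I$. In the gadgets of $u$ and $s$, the value of $y-x$ then puts it on the tile. In the gadget of $c$, the value of $x$ does so, because all the tiles of $c$ have $\xi=0$.

If $F$ separates $(A,B)$, then (4) and (5) show that the functions $\hat u$ satisfy every row (7). So the target is unreachable.

Conversely, take the solution with slack $\frac12$, and apply Lemma 6(b) with
$$v_{u,r}(\eta)=u(\eta+\beta)\mp\tfrac18,\qquad v_{c,r}(\eta)=c\mp\tfrac18,\qquad v_{s,r}=v_{u,r}+v_{c,r}$$
for $\eta\in I$, and zero elsewhere. On every tile, the difference (4) then has the required sign and absolute value at least $\frac18$. In the gadgets of $u$ and $s$, $f-g$ vanishes on the tail, so one of the constants $h=\pm\frac1{16}$ separates the two tiles. In the gadget of $c$, the form $y-x$ is injective on each tile. There we take for $h$ minus the mean of the values of $f-g$ at corresponding points of the two tiles, which is a step function.

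By Lemma 1, $A\in\mathcal{LP}_2(W)$ if and only if the target is unreachable. The construction takes polynomial time, and *PSPACE* is closed under complement. △

# 5 Decidable cases

## 5.1 Unimodular weights

Let $W$ contain the coordinate forms and have a totally unimodular matrix. Let $V\subset\Omega=[-N,N]^d$ be described by $W$-halfspaces with integer thresholds, where $N$ is a positive integer.

Partition $\Omega$ into *faces*, two points being in the same face when $\lfloor w\rfloor$ and $\lceil w\rceil$ agree on them for all $w\in W$. Each face is contained in $V$ or disjoint from it. The closure of a face is a polytope defined by a totally unimodular system with an integer right-hand side, so its vertices are integer points [HK56].

If $\boldsymbol p$ is a vertex of the closure of a face $\sigma$, then $w(\boldsymbol p)$ is an integer. Hence $w(\boldsymbol x)-w(\boldsymbol p)$ has a constant sign $s(w,\sigma,\boldsymbol p)\in\{-,0,+\}$ for $\boldsymbol x\in\sigma$.

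Introduce real variables $a_{w,k,s}$ for $w\in W$, integers $|k|\le dN$, and $s\in\{-,0,+\}$. For every face $\sigma$ and every vertex $\boldsymbol p$ of its closure, impose
$$\sum_{w\in W}a_{w,\,w(\boldsymbol p),\,s(w,\sigma,\boldsymbol p)}\quad
\begin{cases}\ \ge1&\text{if }\sigma\subset V,\\ \ \le-1&\text{otherwise.}\end{cases}\tag{8}$$

**Proposition 12** Under these assumptions, $V\in\mathcal{LP}_2(W)$ if and only if (8) is feasible.

**Proof**: Let $F=\sum_w f_w\circ w$ separate $V$ from its complement, scaled so that $|F|\ge1$. Let $a_{w,k,-}$, $a_{w,k,0}$ and $a_{w,k,+}$ be the left limit, the value and the right limit of $f_w$ at $k$. The left side of (8) is the limit of $F(\boldsymbol x)$ as $\boldsymbol x$ tends to $\boldsymbol p$ within $\sigma$. So (8) holds.

Conversely, take a solution of (8). Put $g_w(k)=a_{w,k,0}$, and let $g_w$ be affine on $(k,k+1)$, with limits $a_{w,k,+}$ and $a_{w,k+1,-}$ at the two ends. On each face, $G=\sum_wg_w\circ w$ coincides with an affine function whose values at the vertices are the left sides of (8). By convexity, $G\ge1$ on $V$ and $G\le-1$ on $\Omega\setminus V$.

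Replace each $g_w$ by a step function within $1/(2|W|)$ of it on $[-dN,dN]$. The resulting sum separates $V$ from $\Omega\setminus V$. The cube $\Omega$ is saturated for the coordinate forms, so Lemma 1 applies. △

The network obtained may use many non-integer thresholds. Unimodularity allows all of them to be recovered by interpolation from data attached to the integers.

## 5.2 The classification

**Theorem 13** Let $W$ be a fixed finite set of rational linear forms of rank $d$ on $\mathbb{R}^d$, $d\ge2$. For bounded regions, $\mathcal{LP}_2(W)$-Recognition is

(i) solvable in polynomial time if $\nu(W)=2$;

(ii) *PSPACE*-Hard and solvable in exponential time if $\nu(W)=3$;

(iii) undecidable if $\nu(W)\ge4$.

In particular, it is decidable if and only if $W$ is unimodular.

**Proof**: Let $E$ be a $W$-plane carrying $\nu(W)$ directions. The plane $E$ is an intersection of $W$-halfspaces, and each $W|_E$-halfplane is the trace of a $W$-halfspace. So Lemma 2 reduces $\mathcal{LP}_2(W|_E)$-Recognition to $\mathcal{LP}_2(W)$-Recognition in polynomial time. Theorem 9 gives (iii), and Theorem 11 gives the lower bound in (ii).

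Suppose $\nu(W)\le3$. By Lemma 3, a fixed transformation puts $W$ in the form of Section 5.1. Dilate the space by a common denominator, so that all thresholds become integers, of absolute value at most some $\theta\ge1$. Each non-empty term of the DNF describes a bounded set. The vertices of its closure solve totally unimodular systems, so Cramer's rule gives $V\subset[-N,N]^d$ with $N=d\theta$.

The partition into faces is invariant under integer translations. Therefore (8) has $O(N^d)$ constraints, and it can be written down and solved in time polynomial in $N$ and in the input length. As $N$ is at most exponential in the input length, this proves (ii).

If $\nu(W)=2$, then $W$ consists of the coordinate forms. Applying an increasing homeomorphism to each coordinate preserves $\mathcal S(W)$. We may therefore replace the thresholds on each axis by their ranks. Then $N$ is linear in the number of halfspaces, which proves (i).

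The last assertion follows from Lemma 3. △

# 6 Conclusion and open problems

For a finite rational set of hidden weight vectors, whether one hidden layer suffices for a bounded region can be decided exactly when that set is unimodular. In that case, integer thresholds create only integer vertices, and a finite linear program describes all solutions up to interpolation. Otherwise some planar section carries four directions. Their cross-ratio provides a change of scale, which is enough to encode an infinite computation in finitely many polygons.

The lower bounds use both the restriction on the weights and the freedom of the thresholds. They do not apply to $\mathcal{LP}_2$ with arbitrary weights, which contains all the regions of Theorem 9. Two questions remain in the case $\nu(W)=3$.

> What is the exact complexity of $\mathcal{LP}_2(W)$-Recognition for three directions in the plane?

Theorem 13 leaves it between *PSPACE* and exponential time, and the answer may not be the same for all $W$ with $\nu(W)=3$.

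> Does recognition remain decidable for unimodular $W$ when the region is unbounded?

The program (8) then becomes infinite, and one must also require its solution to be eventually constant along each direction.
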